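# Can Any Recommendation Rule Get More Out of 1/2-Tsallis-INF?

Claude

*Autonomous unpublished manuscript*

## Abstract

When 1/2-Tsallis-INF with learning rate $\alpha/\sqrt t$ recommends the arm with the smallest importance-weighted loss, its failure probability is known to decay no faster than about $t^{-2}$. Yet a small $\alpha$ makes the algorithm explore much more, which suggests that a better use of its observations could do far better. We show that the barrier lies in the observations themselves. The algorithm acts as an erasure channel on arms, in which each erasure has probability about $t^{-2}$. Consider a finite class of $d$-armed instances with mutually absolutely continuous loss laws, and let $k<d$ be the least number of arms in which two instances with different best arms differ. We prove that the minimax error exponent over **all** recommendation rules is $2k-\chi\alpha^2/8+o(\alpha^2)$, where $\chi$ is an explicit loss-weighted Chernoff affinity. For every $\alpha$ the exponent is strictly below $2k$, and no rule has error $O(t^{-2})$ on more than half of all Bernoulli instances. Repetition overcomes the erasures: run on $m$ copies of each arm, the algorithm has error $o(t^{-m})$ and keeps its best-of-both-worlds guarantees.

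## 1 Introduction

A bandit algorithm deployed for regret minimization leaves behind a record of actions and losses, and this record is often used afterwards for best-arm identification (BAI). Logarithmic regret limits the failure probability to polynomial decay (Bubeck et al., 2011; Zhong et al., 2021). The quantity of interest is therefore the exponent of that decay.

Zhan et al. (2026) studied this exponent for 1/2-Tsallis-INF, the standard best-of-both-worlds (BOBW) algorithm (Zimmert and Seldin, 2021). They considered the *native rule*, which recommends the arm with the smallest cumulative importance-weighted loss. For $\alpha<1$ and a unique optimal arm of mean loss $\mu_*>0$, they placed its exponent between $2-\alpha^2\mu_*/4$ and $2$.

Importance-weighted estimates are very noisy, and nothing obliges us to use them for the recommendation. With two arms and gap $\Delta$, the expected number of plays of the worse arm eventually exceeds $4\log t/(\alpha\Delta)^2$ (Riou and Honda, 2027). If this sample size were deterministic, comparing ordinary sample means would give an exponent of order at least $\alpha^{-2}$. We therefore ask:

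> *Does the exponent 2 belong to the recommendation rule or to the data? What is the best exponent that any rule can extract from a run of 1/2-Tsallis-INF?*

### 1.1 Contributions

We show that the exponent belongs to the data. A few well-timed plays can inflate an arm's estimate so much that the arm is hardly observed, and the few observations do not reveal its law. We call this an *erasure*. Erasing $k$ arms has probability about $t^{-2k}$, and for small $\alpha$ erasures determine the optimal exponent.

1. For every $\alpha$, no rule separates two instances that differ in $k<d$ arms at rate $t^{-2k}$ (Theorem 3.1). Consequently every rule misses the rate $t^{-2}$ on at least half of the Bernoulli instances (Corollary 3.2).
2. As $\alpha\to0$, the optimal exponent over a finite class tends to twice a minimum Hamming distance. We also find the exact coefficient of $\alpha^2$ (Theorem 3.3).
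3. With $m$ optimal arms, the exponent of the native rule tends to $2m$, again with an exact $\alpha^2$ coefficient (Theorem 3.4). Duplicating arms therefore gives any polynomial rate, with regret of optimal order in that rate (Corollary 3.5).

The upper bounds use products of Lyapunov functions built from a pantograph equation. The lower bounds measure the volume of all erasure schedules, constructed backwards in time.

### 1.2 Related Works

The closest work is Zhan et al. (2026). We take three ideas from it: a quadratic Lyapunov function, an initial run of plays that inflates an estimate, and rare later plays that keep it inflated. Its results concern one rule and one optimal arm. Zhan et al. (2025) bound the sampling probabilities with several optimal arms, but do not carry out the corresponding extension for identification. Ito (2021) proves logarithmic regret without uniqueness.

Riou and Honda (2027) derive a jump-process limit for two arms and the exact regret constant. Our toy model approximates their process, and our regret calculation adapts their negative-moment estimate. Polynomially rare undersampling also drives the regret tails studied by Fan and Glynn (2021) for other algorithms.

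Our likelihood tilting follows Chernoff (1952). Series solutions of pantograph equations are classical (Kato and McLeod, 1971; Hall and Wake, 1989).

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 constructs the Lyapunov function. Sections 5 and 6 reduce the upper and lower bounds to three lemmas and sketch their proofs. Section 7 concludes, and the appendices contain the full proofs.

## 2 Preliminaries

### 2.1 The Problem Setting and Notation

The arms are $\mathcal I=\{1,\dots,d\}$ with $d\ge2$. Loss vectors $\ell_t\in[0,1]^d$ are i.i.d., and only the loss of the played arm $I_t$ is seen. An *instance* is thus described by its marginals $\nu=(\nu_1,\dots,\nu_d)$.

For a measure $R$ on $[0,1]$, write $\mu(R)=\int\ell\,dR$ and $v(R)=\int\ell^2\,dR$. Put $\mu_i=\mu(\nu_i)$, $v_i=v(\nu_i)$, $\mu_*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu_*$. Let $\mathcal O$ and $\mathcal S$ be the sets of optimal and suboptimal arms. We assume $\mathcal S\neq\emptyset$ and set $\Delta=\min_{i\in\mathcal S}\Delta_i$.

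The *transcript* $(I_s,\ell_{s,I_s})_{s<t}$ has law $\mathbb P^t_\nu$, and $\mathbb E_{t-1}$ denotes expectation given it. A *rule* $\psi=(\psi_t)$ maps transcripts to arms, possibly at random. Its error is
$$\operatorname{Err}_t(\psi,\nu)=\mathbb P_\nu(\psi_t\notin\mathcal O).$$

Two instances $\nu,\nu'$ are *comparable* if $\nu_i$ and $\nu_i'$ are mutually absolutely continuous for every $i$. For example, any two Bernoulli instances with means in $(0,1)$ are comparable. For a comparable pair and $A\subseteq\mathcal I$, define
$$w_i=\frac{d\nu_i'}{d\nu_i},\qquad \phi(\beta)=\sum_{i\in A}\int\ell^2\,w_i^\beta\,d\nu_i,\qquad \chi_A(\nu,\nu')=\min_{0\le\beta\le1}\phi(\beta).$$
The function $\phi$ is continuous by dominated convergence. We drop the subscript when $A=\{i:\nu_i\ne\nu_i'\}$, and call the size of this set the *Hamming distance* of the pair.

Unless stated otherwise, constants $c,C$ and those in $O(\cdot)$ may depend on $\alpha$ and the instances, but not on $t$ or the transcript. A sequence $a_t$ *has exponent* $q(\alpha)+o(\alpha^2)$ if the lower and upper limits of $-\log a_t/\log t$ as $t\to\infty$ are both of this form as $\alpha\to0$.

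### 2.2 FTRL Policy

Let $\hat\ell_{t,i}=\ell_{t,i}\mathbf 1\{I_t=i\}/p_{t,i}$ and $\hat L_t=\sum_{s<t}\hat\ell_s$. The algorithm draws $I_t$ from the probability vector $p_t$ that minimizes
$$\frac{\alpha}{\sqrt t}\langle p,\hat L_t\rangle-4\sum_i\sqrt{p_i}.$$
The native rule is $i_t^*\in\arg\min_i\hat L_{t,i}$. Throughout, $\kappa=\alpha^2/4$. The optimality conditions give a number $\Lambda_t$ such that
$$p_{t,i}=\frac{t}{\kappa Z_{t,i}^2},\qquad Z_{t,i}=\hat L_{t,i}-\Lambda_t>0. \tag{1}$$
An arm with the smallest estimate has probability at least $1/d$, so the smallest estimate grows by at most $d$ per round. Hence
$$-\sqrt{dt/\kappa}\le\Lambda_t<\min_i\hat L_{t,i}\le dt. \tag{2}$$
By induction, $\hat L_{t,i}$ and $1/p_{t,i}$ have deterministic bounds for each fixed $t$. We also write
$$H_{t,i}=\frac1{(t+1)p_{t,i}}\le\kappa\Big(\frac{Z_{t,i}}t\Big)^2. \tag{3}$$

## 3 Main Results

### 3.1 Lower Bound for Every Rule

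**Theorem 3.1.** *Let $\nu,\nu'$ be comparable instances with different unique optimal arms, at Hamming distance $k<d$. For every $\alpha>0$ there is $c>0$ such that, for all large $t$,*
$$\inf_\psi\big[\operatorname{Err}_t(\psi,\nu)+\operatorname{Err}_t(\psi,\nu')\big]\ge t^{-2k+c}.$$

The rule may know both candidate instances. The statement has to involve more than one instance, because a constant rule never errs when its arm is optimal. The next result limits how many instances a rule can favor.

**Corollary 3.2.** *For every $\alpha>0$ and every rule $\psi$, the Bernoulli instances $\mu\in(0,1)^d$ with $\operatorname{Err}_t(\psi,\mu)=O(t^{-2})$ form a set of Lebesgue measure at most $1/2$.*

### 3.2 The Optimal Exponent

Let $\mathcal C$ be a finite class of pairwise comparable instances with unique optimal arms, not all the same. Let $k$ be the least Hamming distance between two members with different optimal arms. Let $\chi$ be the largest value of $\chi(\nu,\nu')$ among such pairs at distance $k$. The *maximum-likelihood rule* recommends the optimal arm of a most likely member of $\mathcal C$.

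**Theorem 3.3.** *If $k<d$, the minimax error $\inf_\psi\max_{\nu\in\mathcal C}\operatorname{Err}_t(\psi,\nu)$ has exponent*
$$2k-\frac{\chi}{8}\,\alpha^2+o(\alpha^2),$$
*and so does the worst-case error of the maximum-likelihood rule. If $k=d$, both errors decay exponentially for every $\alpha$.*

The leading term counts the differing arms and ignores how much they differ. The Bernoulli instances $(0.01,0.5,0.9)$ and $(0.99,0.5,0.9)$ cannot be separated with exponent $2$. The much closer pair $(0.49,0.51,0.9)$ and $(0.51,0.49,0.9)$ can be separated with exponent near $4$ when $\alpha$ is small.

### 3.3 Several Optimal Arms and Repetition

**Theorem 3.4.** *Let $\nu$ have $m<d$ optimal arms.*

1. *For every $\alpha>0$ and every $0<q<2m-\frac{\alpha^2}4\sum_{i\in\mathcal O}v_i$, we have $\operatorname{Err}_t(i^*,\nu)=O(t^{-q})$.*
2. *If $\mu_*>0$, then $\operatorname{Err}_t(i^*,\nu)$ has exponent $2m-\frac{\alpha^2}8\sum_{i\in\mathcal O}v_i+o(\alpha^2)$.*

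For $m=1$ and Bernoulli losses, the exponent lies, to order $\alpha^2$, halfway between the two bounds of Zhan et al. (2026).

**Corollary 3.5.** *Replace each arm by $m$ copies and run 1/2-Tsallis-INF with $\alpha=2$ on the $md$ copies. Playing or recommending a copy means playing or recommending its original. Then:*

1. *On every stochastic instance, the native rule has error $o(t^{-m})$.*
2. *The stochastic pseudo-regret is at most $(4m+o(1))\sum_{j\in\mathcal S}\log t/\Delta_j$.*
3. *The adversarial pseudo-regret is at most $4\sqrt{mdt}+1$.*

**Remark 3.1.** The linear price in $m$ is necessary, by the argument of Lai and Robbins (1985). Suppose some method has error $O(t^{-m})$ on all Bernoulli instances, and let $\mu_*>0$. Lowering $\mu_j$ to just below $\mu_*$ shows that arm $j$ needs $(m-o(1))\log t/\mathrm{kl}(\mu_j,\mu_*)$ plays in expectation. The regret is then at least $(m-o(1))\mu_*(1-\mu_*)\sum_{j\in\mathcal S}\log t/\Delta_j$.

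## 4 Construction of the Lyapunov Function

### 4.1 Toy Model

This subsection is heuristic, and no proof depends on it. Consider one arm with loss law $R$, and let $x=Z_{t,i}/t$ be large. On the time scale $\log t$, the variable $x$ decays at speed about $x$. At rate $1/(\kappa x^2)$ it jumps to about $\kappa\ell x^2$.

Try $V(x)=x^2F(x)$, where $F$ varies so slowly that constant factors in its argument do not matter. The drift of $V$ is then about
$$x^2\big[-2F(x)-xF'(x)+\kappa v(R)F(x^2)\big].$$
We want this to equal $-(2-\theta)V$. With $z=x^{-\theta}$ and $F(x)=zg(z)$, the requirement becomes
$$g'(z)=-r\,g(z^2),\qquad r=\kappa v(R)/\theta. \tag{4}$$
The solution with $g(0)=1$ stays positive on $[0,1]$ until $r$ reaches $2$. This predicts the correction $\theta=\kappa v(R)/2$.

### 4.2 Explicit Form of the Lyapunov Function

**Definition 4.1.** Fix a measure $R$ on $[0,1]$ of mass at most one, $b>0$ and $\delta\in(0,1]$. A $C^2$ function $V:[b,\infty)\to(0,\infty)$ is a *profile for $R$ with rate $q$* if the following hold.

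- **(P1)** $V\le xV'\le3V$ and $0\le x^2V''\le3V$.
- **(P2)** For all $x\ge b$ and $0<H\le(1+\delta)\kappa x^2$,
$$\int\frac{V(x+\ell H)-V(x)}{H}\,R(d\ell)\le\big(x+\mu(R)\big)V'(x)-qV(x).$$

**Lemma 4.2.** *Fix $R$, $b$ and $\delta$.*

1. *For every $\alpha$, the function $x^2$ is a profile with rate $2-(1+\delta)\kappa v(R)$.*
2. *If $c>(1+\delta)v(R)/2$, then for all small $\alpha$ there is a profile with rate $2-c\kappa$.*

The profile in the second part is
$$V(x)=x^2z\,g(z),\qquad z=(x/b)^{-c\kappa},\qquad g(z)=\sum_{n\ge0}\frac{(-r)^n z^{2^n-1}}{\prod_{j=1}^n(2^j-1)}, \tag{5}$$
with $r$ slightly below $2$. The verification is in Appendix F.

## 5 Proof Sketch of the Upper Bounds

The first lemma controls likelihood ratios.

**Lemma 5.1.** *Let $A\ne\emptyset$. For $i\in A$, let $f_i\ge0$ be such that $R_i=f_i\nu_i$ has mass less than one. If $c>\frac12\sum_{i\in A}v(R_i)$, then for all small $\alpha$,*
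$$\mathbb E_\nu\prod_{s<t:\,I_s\in A}f_{I_s}(\ell_{s,I_s})=O\big(t^{-2|A|+c\kappa}\big).$$

In Appendix A we multiply this product by one profile for each arm of $A$. When an arm's estimate is large, its profile contracts. When the estimate is small, the arm is played often and the weights contract. Only one arm is played per round, so the rates add.

The second lemma controls $\pi_t=\sum_{j\in\mathcal S}p_{t,j}$.

**Lemma 5.2.** *Suppose that each $\nu_i$, $i\in\mathcal O$, has a profile with $b=\Delta/2$ and rate $q_i$. If $0<q<\sum_{i\in\mathcal O}q_i$, then $\mathbb P(\pi_t\ge x)=O(t^{-q})$ for every $x>0$.*

In Appendix B we multiply the profiles of the optimal arms by a high power of $\pi_t$. The profiles contract while $\pi_t$ is near one, and the power of $\pi_t$ takes over elsewhere.

*Proof of the upper bounds in Theorem 3.3.* The sampling probabilities cancel in likelihood ratios. So if the maximum-likelihood rule errs under $\nu$, some $\nu'$ with a different optimal arm has $\prod_{s<t}w_{I_s}(\ell_{s,I_s})\ge1$. For $\beta\in(0,1)$, this event has probability at most
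$$\mathbb E_\nu\prod_{s<t}w_{I_s}(\ell_{s,I_s})^\beta.$$
By strict concavity, $\int w_i^\beta\,d\nu_i<1$ whenever $\nu_i\neq\nu_i'$. Lemma 5.1 therefore applies with $A$ the set of differing arms and $f_i=w_i^\beta$. Here $\sum_{i\in A}v(R_i)=\phi(\beta)$.

For pairs at distance $k$, choose $\beta$ with $\phi(\beta)$ arbitrarily close to $\chi(\nu,\nu')$. The remaining pairs have exponent at least $2k+2-O(\alpha^2)$. A union bound finishes the case $k<d$. If $k=d$, the expectation above is at most $(\max_i\int w_i^\beta\,d\nu_i)^{t-1}$. ∎

*Proof of the upper bounds in Theorem 3.4.* If $i_t^*\in\mathcal S$, then $\pi_t\ge1/d$. Apply Lemma 5.2 with each of the two parts of Lemma 4.2, taking $\delta$ arbitrarily small. ∎

## 6 Proof Sketch of the Lower Bounds

Write $P\wedge P'$ for the largest measure below both $P$ and $P'$.

**Lemma 6.1 (Erasure).** *Let $\emptyset\ne A\subsetneq\mathcal I$. Let $\nu,\nu'$ be comparable, agree outside $A$, and have positive means on $A$. Put*
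$$\omega_t=(\mathbb P_\nu^t\wedge\mathbb P_{\nu'}^t)\big(\text{no arm of }A\text{ minimizes }\hat L_t\big).$$

1. *For every $\alpha$ there is $c>0$ such that $\omega_t\ge t^{-2|A|+c}$ for large $t$.*
2. *For every $c<\chi_A(\nu,\nu')/2$ and all small $\alpha$, we have $\omega_t\ge t^{-2|A|+c\kappa}$ for large $t$.*

The idea is as follows. A play at time $s$ with loss $\ell$ moves a large estimate from $L$ to $L'\approx\kappa\ell L^2/s$. Its probability per unit of $\log s$ is about $\kappa\ell^2(L/L')^2$. These ratios telescope to $t^{-2}$ along any schedule that ends with an estimate of order $t$. Parametrized by the logarithms of the successive estimates, the schedules with $n$ plays have volume about $(\log t)^n/(2^nn!)$. Optimizing over $n$ gains a factor $t^{\kappa v_i/2}$, which matches Section 4.1. Appendix C makes this precise for several arms and two instances at once.

*Proof of Theorem 3.1 and the remaining lower bounds.* Let $A$ be the set of arms where $\nu$ and $\nu'$ differ. These arms have positive means, because the only law equivalent to the point mass at $0$ is itself. Any recommendation is wrong for at least one of the two instances, so their errors sum to at least $\omega_t$. Part 1 now gives Theorem 3.1. Part 2, applied to a pair attaining $\chi$, completes Theorem 3.3.

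For Theorem 3.4, take $\nu'=\nu$ and $A=\mathcal O$. Then $\operatorname{Err}_t(i^*,\nu)\ge\omega_t$ and $\chi_A=\sum_{i\in\mathcal O}v_i$. ∎

## 7 Concluding Remarks

The exponent $2$ is the cost of erasing one arm from the transcript of 1/2-Tsallis-INF. No learning rate $\alpha/\sqrt t$ and no recommendation rule removes this barrier uniformly over instances, whereas duplicating arms does. Our exact coefficients refer to the limit $t\to\infty$ followed by $\alpha\to0$. We have not determined the minimax exponent at a fixed $\alpha$, nor tracked how the multiplicative constants depend on $d$ and the gaps.

# Appendix

## A Proof of Lemma 5.1

Choose $\delta\in(0,1]$ and numbers $c_i>(1+\delta)v(R_i)/2$ with $\sum_ic_i=c$. Choose $b\ge1$ with $(1+2/b)^2<1+\delta$. For small $\alpha$, Lemma 4.2 gives profiles $V_i$ for $R_i$ with rates $q_i=2-c_i\kappa$. Define
$$x_{t,i}=\max\{\hat L_{t,i}/t-1,\ b\},\qquad W_t=\prod_{i\in A}V_i(x_{t,i})\prod_{s<t:\,I_s\in A}f_{I_s}(\ell_{s,I_s}).$$

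Fix a large $t$ and an arm $i\in A$, and omit indices where possible. By (2) and (3), $H\le\kappa(x+2)^2$. Put
$$\bar x=x-\frac{x+1}{t+1},\qquad y=\max\{\bar x,b\}.$$
Then $x_{t+1,i}\le y+\ell_{t,i}H\mathbf 1\{I_t=i\}$. Define
$$a_i=\frac{V(x)}{V(y)}-1,\qquad e_i=p_{t,i}\left(\frac{\int V(y+\ell H)\,R(d\ell)}{V(y)}-1\right).$$
By (P1), $0\le a_i\le C/t$. We claim that
$$e_i\le a_i-\frac{q_i}{t+1}. \tag{6}$$

**Case 1: $\bar x\ge b$.** Here $x+2\le(1+1/t)(y+2)$, so $H\le(1+\delta)\kappa y^2$ for large $t$. The mass and the first moment of $R$ are at most one. Thus (P2) gives
$$V(y)e_i\le\frac{(y+1)V'(y)-q_iV(y)}{t+1}.$$
By convexity, $V(x)-V(y)\ge(x+1)V'(y)/(t+1)$. This proves (6).

**Case 2: $\bar x<b$.** Here $y=b$ and $x\le b+1$, so $H\le\kappa(b+3)^2$. Let $\rho<1$ be the mass of $R$. By (P1), for small $\alpha$,
$$e_i\le\frac{\rho(1+H/b)^3-1}{(t+1)H}\le-\frac{1-\rho}{2(t+1)\kappa(b+3)^2}\le-\frac2{t+1}.$$
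This also implies (6).

The profiles are increasing, and exactly one arm is played. Therefore
$$\frac{\mathbb E_{t-1}W_{t+1}}{W_t}\le\frac{1+\sum_ie_i}{\prod_i(1+a_i)}\le\prod_i\frac{e^{a_i-q_i/(t+1)}}{1+a_i}\le\exp\Big(-\frac{\sum_iq_i}{t+1}+\frac C{t^2}\Big)$$
whenever $W_t>0$, and $W_{t+1}=0$ otherwise. Iterating gives $\mathbb EW_t=O(t^{-\sum_iq_i})$. Since $V_i\ge V_i(b)>0$, the lemma follows. ∎

## B Proof of Lemma 5.2

We use Lemma E.1 and its notation $\lambda_t$ and $\bar\Delta_t$. Throughout, $t$ is large. Let $V_i$ be the profiles, and set
$$x_{t,i}=Z_{t,i}/t+b,\qquad U_t=\prod_{i\in\mathcal O}V_i(x_{t,i}).$$

**The optimal arms.** Fix $i\in\mathcal O$ and omit indices. We have $x_{t+1,i}=x^+-\zeta$, where
$$x^+=x+\ell_{t,i}H\mathbf 1\{I_t=i\},\qquad \zeta=\frac{x-b+\lambda_t}{t+1},\qquad |\zeta|\le\frac{Cx}t.$$
Let $J_i=V(x^+)/V(x)-1\ge0$. By (3) and (P2),
$$\mathbb E_{t-1}J_i\le\frac1{t+1}\Big[(x+\mu_*)\frac{V'(x)}{V(x)}-q_i\Big]\le\frac Ct.$$
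Property (P1) gives $uV''(u)\le3V'(u)$, and so
$$0\le x\big(V'(x^+)-V'(x)\big)\le3\big(V(x^+)-V(x)\big).$$
Taylor expansion at $x^+$, using (P1) for the remainder, now yields
$$\frac{V(x_{t+1,i})}{V(x)}=1+J_i-\zeta\frac{V'(x)}{V(x)}+O\big(J_i/t+t^{-2}\big).$$

At most one $J_i$ is nonzero. Put $J=\sum_iJ_i$ and multiply over $i\in\mathcal O$. We obtain $|U_{t+1}/U_t-1|\le C(J+1/t)$, and the cross terms are $O(J/t+t^{-2})$. Lemma E.1(3) and $V'/V\le3/b$ then give
$$\mathbb E_{t-1}\frac{U_{t+1}}{U_t}\le1-\frac{\sum_iq_i}{t}+\frac{3d}{t}\mathbf 1\{\bar\Delta_t<b\}+O(t^{-3/2}). \tag{7}$$
In particular, $\mathbb EU_t=O(t^{C_1})$ for some $C_1>0$. Fix an integer $n\ge C_1+q+2$. From now on, constants may depend on $n$.

**The suboptimal mass.** Write $\pi=\pi_t$. Multiply the first formula of Lemma E.1(3) by $p_{t,j}$, and sum over $\mathcal S$ or over $\mathcal O$. The main terms of the two sums are opposite. Hence
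$$\mathbb E_{t-1}[\pi_{t+1}-\pi]=-\frac{\alpha}{\sqrt t}\bar\Delta_t\sum_{i\in\mathcal O}p_{t,i}^{3/2}+O\Big(\frac{\min(\pi,1-\pi)}t\Big).$$
Likewise, Lemma E.1(2) and Minkowski's inequality give
$$\mathbb E_{t-1}(\pi_{t+1}-\pi)^2\le C\min(\pi,1-\pi)^2/t.$$
We also have $\bar\Delta_t\ge\Delta\pi^{3/2}/\sqrt d$ and $\sum_{i\in\mathcal O}p_{t,i}^{3/2}\ge(1-\pi)^{3/2}/\sqrt d$.

Let $\sigma=(\pi_{t+1}/\pi)^n-1$. Since $\pi_{t+1}\le2\pi$, a second-order expansion gives $\mathbb E_{t-1}\sigma^2\le C/t$ and
$$\mathbb E_{t-1}\sigma\le-c\,\frac{\pi^{1/2}(1-\pi)^{3/2}}{\sqrt t}+C\,\frac{1-\pi}t. \tag{8}$$

**The product.** If $J>0$, no suboptimal arm was played, so $|\sigma|\le Ct^{-1/2}$ by Lemma E.1(1). Consequently
$$\mathbb E_{t-1}\big|\sigma\,(U_{t+1}/U_t-1)\big|=O(t^{-3/2}).$$
Put $W_t=\pi_t^nU_t$. Up to $O(t^{-3/2})$, the ratio $\mathbb E_{t-1}W_{t+1}/W_t$ is at most the sum of the right-hand sides of (7) and (8). Choose $\varepsilon>0$ small, then $K$ large, and distinguish three cases.

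- If $1-\pi\le\varepsilon$, then $\bar\Delta_t\ge\Delta(1-\sqrt d\,\varepsilon^{3/2})\ge b$, and (8) is at most $C\varepsilon/t$. Since $q<\sum_iq_i$, the ratio is at most $1-q/t$.
- If $1-\pi>\varepsilon$ and $\pi\ge K/t$, then (8) is at most $(C-c\varepsilon^{3/2}\sqrt K)/t$. The ratio is again at most $1-q/t$.
- If $\pi<K/t$, then $W_{t+1}\le(2K/t)^nU_{t+1}$.

It follows that
$$\mathbb EW_{t+1}\le(1-q/t)\,\mathbb EW_t+Ct^{-q-2}.$$
Since $(t+1)^q(1-q/t)\le t^q$, the sequence $t^q\,\mathbb EW_t$ is bounded. Finally, $U_t\ge\prod_iV_i(b)>0$, so $\mathbb E\pi_t^n=O(t^{-q})$. Markov's inequality completes the proof. ∎

## C Proof of Lemma 6.1

We construct a sub-probability measure $Q$ on transcripts and show that both $\mathbb P^t_\nu$ and $\mathbb P^t_{\nu'}$ dominate a suitable multiple of it on a large set.

### C.1 Parameters

Fix $\delta\in(0,1/10)$, $\gamma\in(0,1]$ and $a\in(0,1)$. For $i\in A$ let
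$$E_i=\{\ell\ge a:\ a\le w_i(\ell)\le1/a\},$$
with $a$ so small that every $\nu_i(E_i)$ is positive. Let $\phi_a$ be $\phi$ with its integrals restricted to the sets $E_i$, and let $\beta$ minimize $\phi_a$ on $[0,1]$. Define
$$\varphi_i=\int_{E_i}\ell^2w_i^\beta\,d\nu_i,\qquad R_i=\frac{\mathbf 1_{E_i}\ell^2w_i^\beta}{\varphi_i}\,\nu_i,\qquad r_i=\frac{\gamma\kappa\varphi_i}2,\qquad G=11+\log\frac{d\max(\kappa,1)}{a\delta}.$$
We will show that, if $r_iG\le\delta/2$ for all $i\in A$, then
$$\liminf_{t\to\infty}\frac{\log\omega_t}{\log t}\ge-2|A|+(1-6\delta)\frac{\gamma\kappa}2\min\phi_a. \tag{9}$$
This suffices. For fixed $\alpha$, the condition holds for small $\gamma$, which gives part 1. For $\gamma=1$, it holds for small $\alpha$. By Dini's theorem, $\min\phi_a\to\chi_A$ as $a\to0$, which gives part 2.

### C.2 The Initial Rounds

In rounds $1,\dots,t_0-1$, play the arms of $A$ cyclically, with independent losses drawn from the $R_i$. An arm outside $A$ has estimate zero, so $\Lambda_s<0$. A play of $i$ at time $s$ therefore adds at least $a\max\{1,\kappa\hat L_{s,i}^2/s\}$ to its estimate.

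The first bound makes the estimates grow at least linearly, and the second then makes them grow at least quadratically. We can thus fix $t_0\ge\max\{1/\kappa,\,8d^2,\,1+1/\delta\}$, independently of $t$, such that always
$$\log\hat L_{t_0,i}\ge\log(t_0/\kappa)+4/r_i+3G\qquad(i\in A). \tag{10}$$
These estimates are also bounded above by a constant.

### C.3 A Random Plan for Each Arm

Given the initial rounds, we draw independent plans for the arms of $A$. We omit the index $i$. Let $y_0=\log\hat L_{t_0,i}$, $n=\lceil r\log t\rceil$ and $\tau_{n+1}=\log(t/\kappa)$.

Draw $(\tau_1,\dots,\tau_n)$ uniformly, subject to all consecutive differences in $y_0,\tau_1,\dots,\tau_{n+1}$ being at least $G$. This set has volume $D^n/n!$, where
$$D=\tau_{n+1}-y_0-(n+1)G=(1-rG)\log t+O(1).$$
Define target levels backwards by
$$y_{n+1}=\tau_{n+1}+G,\qquad y_j=\tfrac12(y_{j+1}+\tau_j)\quad(j=n,\dots,1),$$
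and put $\tau_0=2y_0-y_1$.

The $n+1$ differences are exchangeable, and $\tau_{n+1}-y_0\le\log t$. Hence $\mathbb E(\tau_j-y_0)\le j/r$, and
$$\mathbb E(y_1-y_0)\le\frac1r\Big(\sum_{j=1}^nj2^{-j}+(n+1)2^{-n}\Big)+G\le\frac2r+G.$$
Since $y_1\ge y_0$, the event $y_1-y_0\le4/r+2G$ has probability at least $1/2$. We condition on it. By (10) and backward induction,
$$\tau_0\ge\log(t_0/\kappa)+G,\qquad \tau_{j+1}-\tau_j\ge G,\qquad y_{j+1}-y_j=y_j-\tau_j\ge G\quad(0\le j\le n). \tag{11}$$

For $1\le j\le n+1$, let $\tilde y_j$ be $y_j$ plus an independent uniform variable on $[0,1]$. The affine map $(y_1,\dots,y_n)\mapsto(\tau_1,\dots,\tau_n)$ has determinant $2^n$, and convolution does not increase the supremum of a density. So the density of $(\tilde y_1,\dots,\tilde y_{n+1})$ is at most
$$B=2^{n+1}n!/D^n. \tag{12}$$
Finally, draw independent losses $\xi_0,\dots,\xi_n$ from $R$.

### C.4 Executing the Plans

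Let $L_j$ be the arm's estimate after $j$ planned plays, so $L_0=e^{y_0}$. For $0\le j\le n$, as soon as $L_j$ is known, the arm reserves the round
$$s_j=\big\lceil\kappa\,\xi_jL_j^2e^{-\tilde y_{j+1}}\big\rceil. \tag{13}$$
In that round it is played and has loss $\xi_j$. In an unreserved round $s\ge t_0$, we draw an arm from $p_s$ conditioned on $\mathcal I\setminus A$, and draw its loss according to $\nu$. If two arms reserve the same round, we abort. Let $Q$ be the law of the transcript restricted to runs that do not abort. Put $s_{-1}=t_0-1$ and $s_{n+1}=t$.

**The estimates follow the plan.** We prove by induction that $|\log L_j-y_j|\le2$. This holds for $j=0$. If it holds for $j$, then
$$\tau_j+\log a-5\le\log(s_j/\kappa)\le\tau_j+5.$$
This follows from (13) when $j\le n$ and from the definition of $\tau_{n+1}$ when $j=n+1$. By (11), we get $s_j>s_{j-1}$ and $s_j\ge2^jt_0$. We also get $s_j/L_j\le\kappa e^{7-G}\le\delta/d$.

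By (2), $|\Lambda_s|\le ds$ for $s\ge t_0$. Therefore (1) gives
$$(1-\delta)^2\le\frac{s}{\kappa L_j^2\,p_{s,i}}\le(1+\delta)^2\qquad(s_{j-1}<s\le s_j). \tag{14}$$
For $j\le n$, the increment $\xi_j/p_{s_j,i}$ thus lies between $\frac12(1-\delta)^2e^{\tilde y_{j+1}}$ and $(1+\delta)^2e^{\tilde y_{j+1}}$. Since $L_j\le e^{y_{j+1}+2-G}$, it follows that $|\log L_{j+1}-y_{j+1}|\le2$. This closes the induction.

We record two consequences of (14). First, $L_{j+1}\ge\xi_j/p_{s_j,i}$ implies
$$s_j\,p_{s_j,i}\ge(1-\delta)^2\kappa\,\xi_j^2\,(L_j/L_{j+1})^2\qquad(0\le j\le n). \tag{15}$$
Second,
$$\sum_{s_{j-1}<s\le s_j}p_{s,i}\le2\kappa e^{14-2G}\le\frac{\delta}{2d}\qquad(0\le j\le n+1). \tag{16}$$
In particular, $p_{t,i}<1/d$. So under $Q$, no arm of $A$ minimizes $\hat L_t$.

**Aborting is unlikely.** The equation $s_j=s$ confines $\tilde y_{j+1}$ to an interval of length
$$\log\frac{s}{s-1}\le\frac{1+\delta}s. \tag{17}$$
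The uniform variable in $\tilde y_{j+1}$ is unused before this reservation, and at most $d$ other reservations are pending. The reservation therefore collides with probability at most $2d/(2^jt_0)$. Summing over $j$ and over arms gives at most $4d^2/t_0\le1/2$. Thus $Q$ has mass at least $1/2$.

### C.5 Change of Measure

Let $\mathbb P_R^t$ be the transcript law of the actual algorithm when each $\nu_i$, $i\in A$, is replaced by $R_i$. For each action sequence, use the product of the corresponding loss laws as a reference measure. The density of $\mathbb P_R^t$ is $\prod_{s<t}p_{s,I_s}$.

A transcript determines all $\xi_j$, $L_j$ and $s_j$. It can arise under $Q$ only if each arm's vector $\tilde y$ lies in a box with sides given by (17). By (12), the density of $Q$ is at most
$$\prod_{\substack{t_0\le s<t\\ s\text{ unreserved}}}\frac{p_{s,I_s}}{1-\sum_{i\in A}p_{s,i}}\ \cdot\ \prod_{i\in A}\Big(B_i\prod_{j=0}^{n_i}\frac{1+\delta}{s_{i,j}}\Big).$$

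We compare the two densities. The initial rounds contribute a factor bounded below by a positive constant. By (16), the product of the denominators $1-\sum_{i\in A}p_{s,i}$ is at least $\prod_ie^{-\delta(n_i+2)}$. The ratios in (15) telescope, and $L_{n+1}\le Ct$. Since $(1-\delta)^2e^{-\delta}/(1+\delta)\ge e^{-5\delta}$, we obtain the inequality of measures
$$\mathbb P_R^t\ge c\,t^{-2|A|}\prod_{i\in A}\Big(\frac{(\kappa e^{-5\delta})^{n_i}}{B_i}\prod_{j=0}^{n_i}\xi_{i,j}^2\Big)\,Q.$$

On $E_i$, the densities of $\nu_i$ and $\nu_i'$ relative to $R_i$ are $\varphi_i\ell^{-2}w_i^{-\beta}$ and $\varphi_i\ell^{-2}w_i^{1-\beta}$. Both are bounded away from zero, so the initial losses cost only another constant. Put $X=\sum_{i,j}\log w_i(\xi_{i,j})$. Then
$$\mathbb P_\nu^t\ge K_te^{-\beta X}Q,\qquad \mathbb P_{\nu'}^t\ge K_te^{(1-\beta)X}Q,\qquad K_t=c\,t^{-2|A|}\prod_{i\in A}\frac{(\kappa\varphi_ie^{-5\delta})^{n_i}}{B_i}.$$
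By Stirling's formula, uniformly over the initial rounds,
$$\frac{\log K_t}{\log t}\to-2|A|+\sum_{i\in A}r_i\Big(1-5\delta+\log\frac{1-r_iG}{\gamma}\Big)\ge-2|A|+(1-6\delta)\frac{\gamma\kappa}{2}\phi_a(\beta).$$

By the law of large numbers, $X/\log t\to\gamma\kappa\phi_a'(\beta)/2$ in probability. Because $\beta$ minimizes $\phi_a$ on $[0,1]$, both $-\beta\phi_a'(\beta)$ and $(1-\beta)\phi_a'(\beta)$ are nonnegative. So both exponential factors are at least $t^{-o(1)}$ on a set of $Q$-measure at least $1/4$. This proves (9). ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 3.2

Discard the null set of mean vectors with a repeated coordinate, and let $\mathcal G$ be the remaining set on which the error is $O(t^{-2})$. Each $\mathbb P_\mu(\psi_t=i)$ is a polynomial in $\mu$, so $\mathcal G$ is Borel. By Theorem 3.1, two points of $\mathcal G$ that differ in one coordinate have the same optimal arm.

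Condition a uniform $\mu$ on the unordered pair of its two best arms and on all other coordinates. The two remaining coordinates $(x,y)$ are uniform on a square, which we rescale to $(0,1)^2$. Let $\mathcal G'$ be the corresponding slice of $\mathcal G$, and define
$$B_1=\{x:(x,y)\in\mathcal G'\text{ for some }y>x\},\qquad B_2=\{y:(x,y)\in\mathcal G'\text{ for some }x>y\}.$$
These are projections of Borel sets, hence Lebesgue measurable. Let $b_1,b_2$ be their measures.

A point of $\mathcal G'$ with $x<y$ has $x\in B_1$ and $y\notin B_2$. A point with $x>y$ has $y\in B_2$ and $x\notin B_1$. The area of $\mathcal G'$ is therefore at most
$$\int_{B_1}(1-x)\,dx+\int_{B_2}(1-y)\,dy-b_1b_2\le(b_1+b_2)-\frac{(b_1+b_2)^2}2\le\frac12.$$
Integrating over the conditioning proves the corollary. ∎

### D.2 Proof of Corollary 3.5

Here $\kappa=1$. The enlarged instance has at least $m$ optimal arms, each with $v_i\le\mu_*<1$. Lemmas 4.2(1) and 5.2 apply with some $q>m$, which proves part 1.

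For part 2, fix a suboptimal copy $j$ and write $p=p_{t,j}$. With $u_j$ as in the proof of Lemma E.1,
$$\sqrt{(t+1)p_{t+1,j}}=\sqrt{tp}\;\frac{1+1/t}{1+u_j}.$$
That proof also gives $(1+u_j)^{-1}\le1-u_j+(1+o(1))u_j^2$, together with
$$\mathbb E_{t-1}u_j=\sqrt{p/t}\,\big(\Delta_j-\bar\Delta_t+o(1)\big),\qquad \mathbb E_{t-1}u_j^2\le(1+Cp)/t.$$
All $o(1)$ terms are uniform over transcripts. Thus, for any $\varepsilon>0$ and large $t$,
$$\mathbb E_{t-1}\sqrt{(t+1)p_{t+1,j}}-\sqrt{tp}\le(2+\varepsilon)\sqrt{p/t}-(\Delta_j-\bar\Delta_t-\varepsilon)p.$$
Since $\bar\Delta_t\le\min\{1,\sqrt{md}\,\pi_t\}$ and $q>1$, the sum $\sum_t\mathbb P(\bar\Delta_t>\varepsilon)$ is finite. Let $N=\sum_{t\le T}\mathbb Ep_{t,j}$. Summing over $t$ and applying Cauchy–Schwarz gives
$$(\Delta_j-2\varepsilon)N\le C_\varepsilon+(2+\varepsilon)\sqrt{N(1+\log T)}.$$
Hence $\limsup_TN/\log T\le4/\Delta_j^2$. Multiplying by $\Delta_j$ and summing over copies proves part 2.

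For part 3, we use Theorem 1 of Zimmert and Seldin (2021). It states that 1/2-Tsallis-INF on $K$ arms, with importance-weighted estimates and learning rate $2/\sqrt t$, has adversarial pseudo-regret at most $4\sqrt{KT}+1$ after $T$ rounds. Take $K=md$. ∎

## E Important Facts

Define
$$\lambda_t=\Lambda_{t+1}-\Lambda_t,\qquad \bar\Delta_t=\frac{\sum_jp_{t,j}^{3/2}\Delta_j}{\sum_jp_{t,j}^{3/2}},\qquad \varrho_j=\frac{p_{t+1,j}}{p_{t,j}}-1.$$

**Lemma E.1.** *For every $\alpha>0$ and all large $t$, the following hold uniformly over transcripts.*

1. *We have $|\lambda_t|\le\sqrt d$ and $\varrho_j\le Ct^{-1/2}$. If $j\ne I_t$, then $|\varrho_j|\le Ct^{-1/2}$.*
2. *$\mathbb E_{t-1}\varrho_j^2\le C/t$.*
3. *$\mathbb E_{t-1}\varrho_j=-\alpha\sqrt{p_{t,j}/t}\,(\Delta_j-\bar\Delta_t)+O(1/t)$, and $\mathbb E_{t-1}\lambda_t=\mu_*+\bar\Delta_t+O(t^{-1/2})$.*

*Proof.* Put
$$u_j=\frac{Z_{t+1,j}}{Z_{t,j}}-1=\sqrt{\kappa p_{t,j}/t}\;(\hat\ell_{t,j}-\lambda_t).$$
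By (1),
$$1+\varrho_j=\frac{1+1/t}{(1+u_j)^2},\qquad \sum_jp_{t,j}\big[1-(1+u_j)^{-2}\big]=\frac1{t+1}. \tag{18}$$
Since $1-(1+u)^{-2}\le2u$ for $u>-1$, we have $\sum_jp_{t,j}u_j>0$. Together with $\sum_jp_{t,j}^{3/2}\ge d^{-1/2}$, this gives $\lambda_t\le\sqrt d$.

If $\lambda_t<0$, every summand in (18) is positive. Keep only the arm $i_t^*$, whose probability is at least $1/d$ and whose $Z$-value is at most $\sqrt{dt/\kappa}$. We get
$$\frac{|\lambda_t|}{\sqrt{dt/\kappa}+|\lambda_t|}\le\frac d{t+1},$$
so $|\lambda_t|=O(t^{-1/2})$ in this case.

It follows that $u_j\ge-Ct^{-1/2}$ always, and that $|u_j|\le Ct^{-1/2}$ when $j\ne I_t$. This proves part 1. Moreover,
$$\mathbb E_{t-1}u_j^2\le\frac{\kappa p_{t,j}}t\Big(\frac1{p_{t,j}}+2\sqrt d+d\Big)\le\frac Ct.$$
For $u\ge-1/2$ we have $|(1+u)^{-2}-1|\le C|u|$ and $|(1+u)^{-2}-1+2u|\le Cu^2$. These bounds give part 2, and also
$$\mathbb E_{t-1}\varrho_j=-\alpha\sqrt{p_{t,j}/t}\;(\mu_j-\mathbb E_{t-1}\lambda_t)+O(1/t).$$
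Multiply by $p_{t,j}$ and sum over $j$. The left-hand side vanishes, which gives the formula for $\mathbb E_{t-1}\lambda_t$. Substituting it back completes part 3. ∎

## F Proof of Lemma 4.2

For $V=x^2$, property (P1) is immediate. The left-hand side of (P2) equals $2x\mu(R)+Hv(R)$, which proves part 1.

For part 2, choose $r\in(0,2)$ with $cr>(1+\delta)v(R)$, and let $V$ and $g$ be as in (5).

**Positivity.** The series for $g$ and its termwise derivatives converge uniformly on $[0,1]$, and $g'(z)=-rg(z^2)$. Euler's identity (Andrews, 1976, Chapter 2) states that, for $|h|<1$,
$$\sum_{n\ge0}\frac{y^nh^{n(n+1)/2}}{(1-h)\cdots(1-h^n)}=\prod_{j\ge1}(1+yh^j).$$
With $h=1/2$ and $y=-r$, it gives $g(1)=\prod_{j\ge1}(1-r2^{-j})>0$.

If $g\ge0$ on $[0,1]$, the differential equation makes $g$ nonincreasing, so $g\ge g(1)>0$. Hence $\min_{[0,1]}g$ cannot vanish for any $r\in[0,2)$. This minimum is continuous in $r$ and equals $1$ at $r=0$, so it is positive.

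**Property (P1).** In the rest of the proof, $O(\cdot)$ and $o(1)$ refer to $\kappa\to0$ and are uniform in $x$, $H$ and $\ell$. Write $\theta=c\kappa$ and $V=x^2F$, where $F(x)=zg(z)$ and $z=(x/b)^{-\theta}$. The function $g$ is bounded away from zero and does not depend on $\kappa$. Thus $xF'/F$ and $x^2F''/F$ are $O(\kappa)$, and
$$xV'=(2+O(\kappa))V,\qquad V''=(2+O(\kappa))F.$$
This gives (P1) for small $\kappa$.

**Property (P2).** The differential equation for $g$ yields the exact identity
$$xV'(x)-(2-\theta)V(x)=\theta r\,x^2F(x^2/b). \tag{19}$$
Let $\gamma=O(\kappa)$ be an upper bound on $|xF'/F|$. Suppose $2b\kappa\le1$ and $0<u\le H$. The ratio of $x+u$ to $x^2/b$ then lies in $[bu/x^2,\,2]$, so
$$F(x+u)\le F(x^2/b)\Big(\frac{2x^2}{bu}\Big)^{\gamma}.$$
By Taylor's formula,
$$\begin{aligned}
\frac{V(x+\ell H)-V(x)}H-\ell V'(x)&=\frac1H\int_0^{\ell H}(\ell H-u)V''(x+u)\,du\\
&\le(2+O(\kappa))\,F(x^2/b)\Big(\frac{2x^2}b\Big)^\gamma\frac{\ell^{2-\gamma}H^{1-\gamma}}{(1-\gamma)(2-\gamma)}\\
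&\le(1+o(1))(1+\delta)\,\kappa\,\ell^{2-\gamma}\,x^2F(x^2/b).
\end{aligned}$$
The last step uses $H\le(1+\delta)\kappa x^2$ and $\kappa^{-\gamma}\to1$.

Integrate against $R$. Since $\int\ell^{2-\gamma}\,dR\to v(R)$ and $cr>(1+\delta)v(R)$, the result is at most the right-hand side of (19) for small $\kappa$. This is (P2) with $q=2-\theta$. ∎
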